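# What Surplus Data Is Worth in Kernel Two-Sample Testing: A Classification of Sample-Size Trade-offs

Claude

*Autonomous unpublished manuscript*

## Abstract

For a Maximum Mean Discrepancy (MMD) test with a fixed kernel, unlimited data from one distribution at most doubles the effective sample size. We determine what such data can be worth when the test must compete with a whole family of kernels. A known birthday argument shows that the scarce sample can never shrink below the square root of the size needed with balanced samples. We prove that this bound is attained, and that together with monotonicity it is the *only* constraint: up to constant factors, every set of sample-size pairs obeying these two rules is the feasible region of some kernel family. In particular, reference data can be useless up to an arbitrarily large threshold, and then give the full square-root saving within a constant factor of that threshold. Knowing the reference distribution can even be quadratically better than having any finite sample from it. We also show that the length of this delay is controlled by the number of bits per observation, and that the square-root saving already occurs for polynomial decision boundaries in the plane.

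## 1 Introduction

A two-sample test receives $n$ independent draws from $P$ and $m$ from $Q$, and decides whether $P=Q$. Often one sample is scarce while the other is cheap, as when a few patients are compared with a registry, or an experiment with a simulator. We take $n\le m$ throughout, and call $Q$ the reference distribution.

Many such tests are built on the MMD (Gretton et al., 2012), with a kernel selected from a large family (Sutherland et al., 2017; Liu et al., 2020). Wei, Jalali and Sutherland (2026) derived the limit laws of the MMD estimator for arbitrarily unequal samples. For a fixed kernel, its null law scales with the harmonic mean of $n$ and $m$, which never exceeds $2n$. Their experiments with learned kernels show large gains in power from the extra data. This raises two questions that a fixed-kernel analysis cannot answer. How much can surplus reference data be worth when the kernel is not fixed? And how much of it is needed to obtain that benefit?

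Answers are known for particular distances. At constant separation in total variation on $d$ points, testing is possible exactly when $n\gtrsim\max\{\sqrt d,\,d/\sqrt m\}$ (Bhattacharya and Valiant, 2015; Diakonikolas and Kane, 2016). The requirement thus falls gradually from $d^{2/3}$ to $d^{1/2}$. For unions of $d$ intervals, balanced testing needs $d^{4/5}$ samples, against $d^{1/2}$ with a known reference (Diakonikolas, Kane and Nikishkin, 2015a,b). For unions of $d$ rectangles, the balanced exponent rises to $6/7$ (Diakonikolas, Kane and Liu, 2024). In the "regular" classes of Gerber and Polyanskiy (2024), only the smaller sample size matters. In general, the birthday argument of Gollakota, Klivans and Kothari (2023) and Bun, Desai and Ferreira Pinto (2026) implies that the saving is at most a square root. To our knowledge, no example attaining this bound was known, nor any description of the possible trade-offs.

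This paper answers both questions. Theorem 3.1 shows that every monotone trade-off consistent with the square-root bound occurs, with no logarithmic losses. There is therefore no general law of diminishing returns for reference data. No function of $n$ alone bounds the amount that can be useful, although on a finite domain $\mathcal X$ about $n^2\log|\mathcal X|$ reference points always suffice (Theorem 3.5).

The families in the classification come from a random algebraic construction. Theorem 4.1 shows that the largest possible saving also occurs for an ordinary class of classifiers.

## 2 Preliminaries

### 2.1 Kernel families and feasible sample sizes

**Setting 1.** $\mathcal K$ is a countable family of measurable positive semi-definite kernels on $\mathcal X$, each with a separable reproducing kernel Hilbert space and with $k(x,x)\le1$.

For a given kernel, write $\mu_P$ for the mean embedding and $C_P$ for the covariance operator, so that $\mathrm{MMD}_k(P,Q)=\|\mu_P-\mu_Q\|$. Following Sriperumbudur et al. (2009), put
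$$\mathrm{MMD}_{\mathcal K}(P,Q)=\sup_{k\in\mathcal K}\mathrm{MMD}_k(P,Q).$$
This is a pseudometric, convex in each argument.

A class $\mathcal V$ of sets defines the kernels $k_V(x,y)=1_V(x)1_V(y)$, with $\mathrm{MMD}_{k_V}(P,Q)=|P(V)-Q(V)|$. All our examples have this form, and we identify the class with its kernel family. A Gaussian kernel applied to the feature $1_V$ gives the same distance up to a constant.

**Definition 2.1.** A pair $(n,m)$ is *feasible* at separation $\varepsilon$ if some randomized test distinguishes $P=Q$ from $\mathrm{MMD}_{\mathcal K}(P,Q)\ge\varepsilon$ with both error probabilities at most $0.1$, over all distributions on $\mathcal X$. It is *hopeless* if, for every test, the two worst-case error probabilities sum to at least $0.99$. The value $m=\infty$ means that the test is given $Q$.

Feasibility persists when $n$ or $m$ increases, including to $m=\infty$. Hopelessness persists when $n$, $m$ or $\varepsilon$ decreases. Sample sizes are rounded up to integers. We write $C$ for absolute constants and $C_\varepsilon$ for constants depending only on $\varepsilon$.

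### 2.2 Standard tools

We use three textbook facts.

- **Amplification.** A majority vote over $O(\log(1/\delta))$ independent runs reduces errors from $0.1$ to $\delta$.
- **VC inequality.** If $\mathcal V$ has VC dimension $v$, the empirical measure of $N$ draws satisfies $\mathbb E\sup_{V}|\hat Q_N(V)-Q(V)|\le C\sqrt{v/N}$ (Devroye and Lugosi, 2001). Hence $(C_\varepsilon v,C_\varepsilon v)$ is feasible. If distinct members of $\mathcal V$ share fewer than $v$ points, its VC dimension is at most $v$.
- **Minimax theorem.** Let $\ell(a,\theta)$ be bounded, with $a$ ranging over a finite set. If every finitely supported prior on $\theta$ admits an $a$ with average loss at most $c$, then some random $a$ has $\mathbb E\,\ell(a,\theta)\le c$ for every $\theta$.

We also need the flattening technique of Diakonikolas and Kane (2016). Appendix A proves the following version, as an MMD test whose kernel is learned from reference data.

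**Lemma 2.2.** *For the class of all subsets of size at most $\kappa$ of a finite set, $(C_\varepsilon\sqrt\kappa,\,C_\varepsilon\kappa)$ is feasible at separation $\varepsilon\in(0,1]$.*

### 2.3 The square-root bound

The next result is the birthday argument mentioned above; compare Bun et al. (2026, Theorem 1.4).

**Proposition 2.3.** *In Setting 1, if $(n,\infty)$ is feasible at $\varepsilon$, then $(500n^2,500n^2)$ is feasible at $4\varepsilon$.*

*Proof.* Fix $Q$, draw $N\ge100n^2$ points from it, and run the test for $Q$ on $n$ draws from $\hat Q_N$. Unless an index repeats, which has probability at most $0.005$, these are independent draws from $Q$. The test thus rejects with probability at most $0.105$. Whenever $\hat Q_N$ is $\varepsilon$-far from $Q$, it rejects with conditional probability at least $0.9$. Therefore
$$\Pr\big(\mathrm{MMD}_{\mathcal K}(\hat Q_N,Q)\ge\varepsilon\big)\le0.12\qquad\text{for every }Q.\tag{1}$$
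Rejecting when $\mathrm{MMD}_{\mathcal K}(\hat P_N,\hat Q_N)\ge2\varepsilon$ gives errors at most $0.24$ at separation $4\varepsilon$. A majority of five runs has errors below $0.1$. ∎

## 3 Classification of the trade-offs

Let $\mathbb T=\{(n,m)\in\mathbb N^2:1\le n\le m\}$. A *region* is a nonempty subset $U\subseteq\mathbb T$ that is upward closed in $\mathbb T$ for the coordinatewise order. Its balanced and unbalanced requirements are
$$n_=(U)=\min\{n:(n,n)\in U\},\qquad n_*(U)=\min\{n:(n,m)\in U\text{ for some }m\}.$$
Our main result is a converse to Proposition 2.3.

**Theorem 3.1.** *Let $U$ be any region with $n_=(U)\le n_*(U)^2$. There is a finite family of kernels on a finite set such that, at every separation $\varepsilon\in(0,1/2]$:*

1. *if $(n,m)\in U$, then $(C_\varepsilon n,C_\varepsilon m)$ is feasible;*
2. *if $(n,m)\in\mathbb T\setminus U$, then $(n,m)$ is hopeless.*

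*The constant $C_\varepsilon$ does not depend on $U$.*

Say that two regions *agree up to the factor* $c\in\mathbb N$ if multiplying either by $c$ maps it into the other.

**Corollary 3.2.** *For a sequence of regions $U_j$, the following are equivalent.*

1. *There are kernel families $\mathcal K_j$ whose finite feasible pairs, at each $\varepsilon\in(0,1/2]$, agree with $U_j$ up to a factor independent of $j$.*
2. $\sup_j n_=(U_j)/n_*(U_j)^2<\infty$.

*Proof.* Proposition 2.3 with $\varepsilon=1/8$ shows that the first statement implies the second. Conversely, let the integer $c$ bound the supremum. The upward closure of $cU_j$ satisfies the hypothesis of Theorem 3.1, and agrees with $U_j$ up to the factor $c$. ∎

### 3.1 A trade-off with a single step

The heart of Theorem 3.1 is a family whose requirement drops from $d$ to $\sqrt d$ at a prescribed reference size $M$.

**Theorem 3.3.** *For all integers $1\le d\le M$, there is a class of subsets of a finite set $\mathcal X$, with $\log|\mathcal X|\le CM\log(2d)$, such that at every $\varepsilon\in(0,1/2]$:*

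1. *$(d,M)$ is hopeless;*
2. *$(C_\varepsilon d,C_\varepsilon d)$ is feasible;*
3. *$(C_\varepsilon\sqrt d,C_\varepsilon M)$ is feasible.*

For example, take $M=2^d$. Enlarging the reference sample from order $d$ to $2^d$ saves at most a constant factor. A further constant-factor enlargement saves a square root. This happens even though $O_\varepsilon(d)$ reference points already estimate every $Q(V)$ to accuracy $\varepsilon$.

The difficulty is that parts 1 and 3 pull in opposite directions. If $d$ draws from a random alternative looked like independent draws from a fixed distribution far from it, then even a known reference would not help. So the alternatives must show some visible dependence between draws. A random null distribution must show the same dependence, and must keep showing it after $M$ of its points have been seen.

We use orthogonality for an alternating form on $\mathbb F_p^D$, with $D$ proportional to $M$. The sets $V$ are random curves whose points are pairwise orthogonal. There are enough curves to imitate a random isotropic subspace, but few enough that they barely overlap inside any set of size about $p^{D/2}$. The main step shows that, for *every* $Q$, $O(D)$ reference points locate a set of that size outside which orthogonal pairs are rare. Appendix B gives the proof, and Appendix C combines these single steps into Theorem 3.1.

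Using all values of $M$ at once separates a known reference from an arbitrarily large reference sample.

**Corollary 3.4.** *For every $d$, there is a kernel family on a countable set such that, at each $\varepsilon\in(0,1/2]$, the pair $(C_\varepsilon\sqrt d,\infty)$ is feasible but $(d,m)$ is hopeless for every finite $m$.*

*Proof.* Take the disjoint union of the domains $\mathcal X_M$, $M\ge d$, from Theorem 3.3, and the union of their classes. Hopelessness is inherited.

Given $Q$, at most $2/\varepsilon$ domains have mass at least $\varepsilon/2$. For each, run the amplified test of part 3 on simulated reference data, treating outside points as in Appendix C. If a set with discrepancy at least $\varepsilon$ lies in any other domain, then $P(\mathcal X_M)-Q(\mathcal X_M)\ge\varepsilon/2$. Disjoint sets have VC dimension at most one, so $C_\varepsilon$ draws detect this. ∎

### 3.2 How much reference data can be useful

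Long delays require large domains.

**Theorem 3.5.** *In Setting 1, suppose $2\le|\mathcal X|<\infty$ and $(n,\infty)$ is feasible at $\varepsilon$. Then*
$$\big(Cn,\;C(n^2\log|\mathcal X|+\varepsilon^{-2})\big)$$
*is feasible at $402\varepsilon$.*

The proof is in Appendix D. For fixed large $d$, Theorem 3.3 has a delay $M$ of order $\log|\mathcal X|$. The linear dependence on $\log|\mathcal X|$ therefore cannot be improved.

## 4 Example: polynomial decision boundaries

Let $\mathcal V_d$ consist of the sets $\{(z,y)\in\mathbb R^2:y>w(z)\}$, where $w$ is a real polynomial of degree less than $d$. We restrict the data to a finite set, such as a grid of any precision.

**Theorem 4.1.** *For every finite $\mathcal X\subset\mathbb R^2$ and $\varepsilon\in(0,1]$, the pair $(C_\varepsilon\sqrt d,C_\varepsilon d)$ is feasible for $\mathcal V_d$. For some finite $\mathcal X$, every pair with $n+m\le d$ is hopeless even at separation $1$.*

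The proof is in Appendix E. On the latter domain, Proposition 2.3 also forces $n\gtrsim\sqrt d$ when $\varepsilon\le1/4$. For fixed such $\varepsilon$, the feasible region is thus $\{n\gtrsim\sqrt d,\ m\gtrsim d\}$. Discarding reference data to equalize the sample sizes squares the number of scarce observations required.

## 5 Conclusion

For one kernel, surplus reference data is worth a factor of two. For a family of kernels, it can be worth anything up to a square root, and the saving can arrive on any monotone schedule. Up to constant factors in the sample sizes and the separation, nothing else constrains it.

These are worst-case statements, and we do not claim that the tests are computationally efficient. We have not optimized the dependence on $\varepsilon$, or determined whether the product $n^2\log|\mathcal X|$ in Theorem 3.5 is necessary. Finding the feasible regions of specific deep-kernel architectures also remains open.

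## A Proof of Lemma 2.2

Draw $\kappa$ reference points, let $c_x$ count those equal to $x$, and set $k(x,y)=1\{x=y\}/(1+c_x)$. Since $\mathbb E(1+c_x)^{-1}\le1/(\kappa Q(x))$, we have $\mathbb E\|\mu_Q\|^2\le1/\kappa$. So $\|\mu_Q\|^2\le20/\kappa$ with probability at least $0.95$. Condition on such a kernel.

Put $\tau=\mathrm{MMD}_k(P,Q)$, $\tau_0=\varepsilon/\sqrt{2\kappa}$ and $T=\max\{\tau,\tau_0\}$. If $|B|\le\kappa$ and $|P(B)-Q(B)|\ge\varepsilon$, then $\sum_{x\in B}(1+c_x)\le2\kappa$, and Cauchy–Schwarz gives $\tau\ge\tau_0$.

Because $0\le k\le1$, we have $\|C_P\|_{\rm HS}^2\le\mathbb E\,k(X,X')^2\le\|\mu_P\|^2$, and likewise for $Q$. Hence $\|C_P+C_Q\|_{\rm HS}\le2\|\mu_Q\|+\tau\le15T/\varepsilon$. The unbiased U-statistic for $\tau^2$, on $n$ fresh points from each distribution, has variance (Wei et al., 2026, Section 2.3)
$$\frac4n\langle\mu_P-\mu_Q,(C_P+C_Q)(\mu_P-\mu_Q)\rangle+\frac{2\|C_P+C_Q\|_{\rm HS}^2}{n(n-1)}\le\frac{60T^3}{\varepsilon n}+\frac{900T^2}{\varepsilon^2n^2}.$$
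Reject when it exceeds $\tau_0^2/2$. Under either hypothesis, an error requires a deviation of at least $T^2/2$. By Chebyshev's inequality, this has probability at most $0.05$ once $n\ge5000/(\varepsilon\tau_0)$. ∎

## B Proof of the single-step theorem (Theorem 3.3)

Choose a prime $p\in[400d^2,800d^2]$, and set
$$D=400M,\qquad r=20d,\qquad L=p^{2dD},\qquad s=p^{D/2+1}.$$
Let $\mathcal X=\mathbb F_p^D$, with a nondegenerate alternating form $[\cdot,\cdot]$.

A *$j$-frame* is an ordered tuple of $j$ linearly independent, pairwise orthogonal vectors. For $j<D/2$, each $j$-frame has exactly $N_j=p^{D-j}-p^j$ extensions by one vector, and
$$p^{D-j-1}\le N_j\le p^{D-j}.\tag{2}$$
By Witt's theorem, the isometries of the form act transitively on $j$-frames.

An $r$-frame $w=(w_0,\dots,w_{r-1})$ defines a curve
$$\gamma_w(z)=\sum_{i<r}z^iw_i,\qquad V_w=\{\gamma_w(z):z\in\mathbb F_p\}.$$
Its $p$ points are distinct, nonzero and pairwise orthogonal. Draw $L$ independent uniform $r$-frames, and call their curves $V_1,\dots,V_L$. The class in the theorem is any outcome satisfying both Lemma B.1 and Lemma B.2.

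### B.1 The curves barely overlap inside small sets

**Lemma B.1.** *With probability at least $0.9$, both of the following hold.*

1. *Curves with different indices share fewer than $4r$ points.*
2. *For every $G\subset\mathcal X$ with $|G|<s$, there are pairwise disjoint sets $A_l\subseteq V_l\cap G$ with $|(V_l\cap G)\setminus A_l|<4r$ for every $l$.*

*Proof.* Let $w$ be uniform. For distinct $z_1,\dots,z_r$, the Vandermonde matrix is invertible, so $(\gamma_w(z_i))_{i\le r}$ is a uniform $r$-frame. For a fixed set $A$ with $|A|\le ps$, a union bound and (2) give
$$\Pr(|V_w\cap A|\ge r)\le\Big(\frac{p|A|}{p^{D-r}}\Big)^r\le p^{-r(D/2-r-3)}\le p^{-0.4rD}=L^{-4}.$$

In an ordered list of $t\le s$ distinct indices, call a position *crowded* if its curve meets the union of the earlier curves in at least $r$ points. Conditionally on the earlier curves, this has probability at most $L^{-4}$. The probability that some such list has at least $t/3$ crowded positions is thus at most
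$$\sum_{t\ge1}L^t\,2^t\,L^{-4t/3}<0.1.$$
Assume that no such list exists.

We claim that among any $t\le s$ curves, one meets the union of the others in fewer than $4r$ points. Otherwise, mark $4r$ shared points on each curve, and order the curves at random. Each marked point lies on an earlier curve with probability at least $1/2$. For each curve, the number of such points is at most $4r$ and has mean at least $2r$, so it is at least $r$ with probability at least $1/3$. Some order then has at least $t/3$ crowded positions, a contradiction.

The claim with $t=2$ gives part 1. Applying it repeatedly, we can order any family of at most $s$ curves so that each meets the union of its predecessors in fewer than $4r$ points.

For part 2, let $J=\{l:|V_l\cap G|\ge4r\}$. When a subfamily of $J$ is ordered in this way, each curve contributes a new point of $G$. So $J$ has no subfamily of size $s$, and all of $J$ can be ordered. For $l\in J$, let $A_l$ be $V_l\cap G$ with the earlier curves removed. For $l\notin J$, let $A_l=\varnothing$. ∎

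Part 1 bounds the VC dimension by $4r=80d$, which proves part 2 of Theorem 3.3.

### B.2 The pair $(d,M)$ is hopeless

Let $\pi$ be the uniform law on $(d+M)$-frames. For an $r$-frame $w$, let $\pi_w$ be the law of
$$(\gamma_w(z_1),\dots,\gamma_w(z_d),y_1,\dots,y_M).$$
Here $z$ is a uniform tuple of distinct elements and, independently, $y$ is a uniform extension of $w$ to an $(r+M)$-frame. Let $\bar\pi$ be the average of $\pi_w$ over our $L$ frames. The next lemma is a soft-covering argument in the sense of Wyner (1975).

**Lemma B.2.** *With probability at least $1/2$, $\mathrm{TV}(\bar\pi,\pi)\le1/p$.*

*Proof.* Each $\pi_w$ is supported on $(d+M)$-frames. Its mean over uniform $w$ is invariant under isometries, and so equals $\pi$. By (2), pointwise,
$$\frac{\pi_w}{\pi}\le\frac{\prod_{j<d+M}N_j}{\prod_{i<M}N_{r+i}}\le p^{dD}\prod_{i<M}\frac{p^{D-d-i}}{p^{D-r-i-1}}\le p^{dD+rM}=p^{1.05dD}.$$
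By independence, $\mathbb E\,\chi^2(\bar\pi\,\|\,\pi)\le p^{1.05dD}/L\le p^{-2}$. Thus $\mathbb E\,\mathrm{TV}(\bar\pi,\pi)\le1/(2p)$, and Markov's inequality finishes the proof. ∎

A *Lagrangian* is a subspace of dimension $D/2$ on which the form vanishes. Consider the following two priors.

*Null.* Choose a uniform Lagrangian $S$, and let $P=Q$ be uniform on $S$. The $d+M$ observations are linearly independent except with probability at most $p^{d+M-D/2}\le1/p$. Given independence, their law is $\pi$, by invariance.

*Alternative.* Choose $l$ uniformly, and then a uniform Lagrangian $S\supset V_l$. Let $P$ be uniform on $V_l$ and $Q$ uniform on $S$. Then $P(V_l)-Q(V_l)=1-p^{1-D/2}\ge1/2$.

Let $w$ be the frame of $V_l$. Except with probability at most $(d^2+1)/p$, the draws from $P$ are distinct and the draws from $Q$ extend $w$ to a frame. Given this event and $l$, the data have law $\pi_w$. Indeed, the isometries fixing $w$ preserve the law of $S$ and act transitively on the extensions of $w$.

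The two laws of the data are therefore within $(d^2+3)/p\le0.01$ in total variation. This proves part 1 of Theorem 3.3.

### B.3 Locating the orthogonal pairs

The next lemma combines the entropy-conditioning argument of Montanari (2008) and Raghavendra and Tan (2012) with the inner-product estimate of Chor and Goldreich (1988). For $G\subset\mathcal X$, define
$$e_G(Q)=(Q\otimes Q)\{(x,x'):x,x'\notin G,\ [x,x']=0\}.$$

**Lemma B.3.** *For each $m_0\ge1$, there is a randomized rule that takes $m_0$ draws from $Q$ and returns a set $G$ with $|G|<s$, such that for every $Q$,*
$$\mathbb E\,e_G(Q)\le\frac{2D}{m_0}+\frac4{\sqrt p}.$$

*Proof.* There are finitely many deterministic rules. By the minimax theorem, it suffices to prove the bound on average over a given prior on $Q$.

Under that prior, the draws $Y_1,Y_2,\dots$ are exchangeable. Put $H_j=H(Y_{j+1}\mid Y_{\le j})\in[0,D\log p]$. Then
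$$I_j:=I(Y_{j+1};Y_{j+2}\mid Y_{\le j})=H_j-H_{j+1},$$
so some $j<m_0$ has $I_j\le(D\log p)/m_0$. Let $\bar q$ be the conditional law of $Y_{j+1}$ given $Y_{\le j}$. Return $G=\{x:\bar q(x)>1/s\}$, which has fewer than $s$ points.

Let $u=\bar q\,1_{\mathcal X\setminus G}$, so that $\|u\|_2^2\le1/s$, and let $\omega=e^{2\pi i/p}$. For $a\ne0$, the matrix $(\omega^{a[x,x']})_{x,x'}$ is $p^{D/2}$ times a unitary matrix. Hence
$$e_G(\bar q)=\frac1p\sum_{a\in\mathbb F_p}\sum_{x,x'}u(x)u(x')\,\omega^{a[x,x']}\le\frac1p+\frac{p^{D/2}}s=\frac2p.$$

Let $E$ be the event that $Y_{j+1}$ and $Y_{j+2}$ are orthogonal and lie outside $G$. Then $\Pr(E)=\mathbb E\,e_G(Q)$. Conditionally on $Y_{\le j}$, apply the inequality $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\nu')+\log\mathbb E_{\nu'}e^f$, with $\nu$ the law of the pair, $\nu'=\bar q\otimes\bar q$ and $f=\frac12(\log p)1_E$. Averaging gives
$$\tfrac12(\log p)\Pr(E)\le I_j+\log\big(1+2/\sqrt p\big)\le\frac{D\log p}{m_0}+\frac2{\sqrt p}.$$
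Since $\log p\ge1$, the claim follows. ∎

### B.4 The test

Put $p_\varepsilon=(28800/\varepsilon^2)^2$. If $p<p_\varepsilon$, then $d$ is bounded in terms of $\varepsilon$, and part 3 of the theorem follows from part 2.

Otherwise, apply Lemma B.3 with $m_0=\lceil14400D/\varepsilon^2\rceil$. Then $\mathbb E\,e_G(Q)\le\varepsilon^2/3600$, so $e_G(Q)\le\varepsilon^2/36$ with probability at least $0.99$. Condition on such a $G$, and take the sets $A_l$ from Lemma B.1. On fresh data, run three tests, each with errors at most $0.01$, and reject if any of them rejects.

- **(a)** Test $e_G(P)\le\varepsilon^2/36$ against $e_G(P)\ge\varepsilon^2/9$, using $C_\varepsilon$ pairs of draws from $P$.
- **(b)** Test $P=Q$ against $\max_l|P(A_l)-Q(A_l)|\ge\varepsilon/3$. The $A_l$ are disjoint, so $C_\varepsilon$ draws from each distribution suffice.
- **(c)** Apply Lemma 2.2 with $\kappa=4r$ and separation $\varepsilon/3$.

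In total, we use $C_\varepsilon\sqrt d$ draws from $P$ and $C_\varepsilon M$ from $Q$. If $P=Q$, all three null hypotheses hold.

Suppose instead that $|P(V_l)-Q(V_l)|\ge\varepsilon$. Split $V_l$ into $V_l\setminus G$, the set $A_l$, and fewer than $4r$ remaining points. One piece has discrepancy at least $\varepsilon/3$. Tests (b) and (c) cover the last two pieces.

For the first piece, all pairs of points of $V_l$ are orthogonal, so $Q(V_l\setminus G)\le\sqrt{e_G(Q)}\le\varepsilon/6$. A discrepancy of $\varepsilon/3$ then forces $P(V_l\setminus G)\ge\varepsilon/3$. This gives $e_G(P)\ge\varepsilon^2/9$, which test (a) detects. Both overall errors are at most $0.04$, proving part 3. ∎

## C Proof of the classification (Theorem 3.1)

Write $n_*=n_*(U)$. We form a disjoint union of domains, called blocks, and take the union of their classes.

**A block for $n<n_*$.** If $n_*>1$, choose a prime $p\ge100n_*^2$, and take the graphs in $\mathbb F_p^2$ of polynomials of degree less than $n_*$. This class has VC dimension at most $n_*$. Let $Q$ be uniform on $\mathbb F_p^2$, and let $P$ be uniform on a uniformly random graph. Their separation is at least $1-1/p$. Given distinct abscissas, any $n<n_*$ draws from $P$ have independent uniform ordinates. So $(n,m)$ is hopeless for every $m$.

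**Blocks for the remaining pairs.** Since $(n_*,m)\in U$ for some $m$, only finitely many pairs $(n',m')\in\mathbb T\setminus U$ have $n'\ge n_*$. Each of them has $n'<n_=(U)\le n_*^2$. Round both coordinates up to powers of two, and keep the maximal resulting pairs $(a_i,b_i)$.

The $a_i$ are distinct powers of two, as are the $b_i$. Also $a_i\le b_i$ and $a_i<2n_*^2$. For each $i$, add the block of Theorem 3.3 with $d=a_i$ and $M=b_i$. Every pair outside $U$ is now hopeless for distributions supported on a single block, which proves part 2.

**The test.** We test each block and reject if any block test rejects. To test block $i$, map all outside points to its zero vector. That vector lies on no curve, so the map preserves both $P=Q$ and the discrepancies of the sets in block $i$.

Let $(n,m)\in U$. It is not coordinatewise below any pair outside $U$, so for each $i$ either $a_i<2n$ or $b_i<2m$. Define
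$$\lambda_i=\begin{cases}a_i/(2n)&\text{if }a_i<2n,\\[2pt]\max\big\{\sqrt{a_i/(2n^2)},\ b_i/(2m)\big\}&\text{otherwise.}\end{cases}$$
Each $\lambda_i$ is less than one, and summing three geometric series gives $\sum_i\lambda_i<8$.

Use part 2 of Theorem 3.3 in the first case, and part 3 in the second. Amplify to error $\lambda_i/200$, which takes $O(1/\lambda_i)$ runs. By the choice of $\lambda_i$, each amplified test uses at most $C_\varepsilon n$ draws from $P$ and $C_\varepsilon m$ from $Q$. The first block needs $C_\varepsilon n_*\le C_\varepsilon n$ draws from each distribution for error $0.01$.

All blocks can share the same data. By a union bound, both errors are at most $0.05$, which proves part 1. ∎

## D Proof of the saturation bound (Theorem 3.5)

By amplification, there is $n_1\le Cn$ such that every distribution $R$ has a one-sample test $T_R$ on $n_1$ draws, with errors at most $0.01$ at separation $\varepsilon$.

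Let $N=\lceil\max\{100n^2,2/\varepsilon^2\}\rceil$. The variable $\mathrm{MMD}_{\mathcal K}(\hat Q_N,Q)$ has bounded differences $2/N$, and hence variance at most $1/N$. If its mean exceeded $2\varepsilon$, Chebyshev's inequality would contradict (1). So its mean is at most $2\varepsilon$.

Fix a prior on $Q$, and let $\bar Q_j=\mathbb E[Q\mid Y_{\le j}]$. For $j\ge N$, the triangle inequality and conditional Jensen's inequality give
$$\mathbb E\,\mathrm{MMD}_{\mathcal K}(\bar Q_j,Q)\le2\,\mathbb E\,\mathrm{MMD}_{\mathcal K}(\hat Q_N,Q)\le4\varepsilon.\tag{3}$$

The entropies $H_j=H(Y_{j+1}\mid Y_{\le j})$ are nonincreasing and lie in $[0,\log|\mathcal X|]$. Given $Y_{\le j}$, the law of the next $n_1$ draws has average KL divergence $\sum_{i<n_1}(H_j-H_{j+i})$ from $\bar Q_j^{\,n_1}$. These divergences sum over $j$ to at most $\frac12n_1^2\log|\mathcal X|$. So one of the first $J=\lceil2500n_1^2\log|\mathcal X|\rceil$ indices $j\ge N$ has divergence at most $2\cdot10^{-4}$. By Pinsker's inequality, the average total variation distance at that index is at most $0.01$.

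Round $\bar Q_j$ to a point $R$ of a fixed finite net of distributions, with total variation mesh $\min\{\varepsilon/2,\,0.01/n_1\}$. This moves $\bar Q_j$ by at most $\varepsilon$ in $\mathrm{MMD}_{\mathcal K}$, and moves $\bar Q_j^{\,n_1}$ by at most $0.01$ in total variation. Using (3) and Markov's inequality, on average over the prior,
$$\Pr(T_R\text{ rejects a fresh sample from }Q)+\Pr\big(\mathrm{MMD}_{\mathcal K}(R,Q)>401\varepsilon\big)\le0.03+0.01.$$

There are finitely many maps from $\mathcal X^{N+J}$ to the net. By the minimax theorem, some randomized map satisfies this bound for every $Q$. Use it to compute $R$ from the reference sample, and apply $T_R$ to the sample from $P$. The type I error is at most $0.04$, and the type II error at separation $402\varepsilon$ is at most $0.05$. ∎

## E Proof for polynomial boundaries (Theorem 4.1)

**Upper bound.** We use reference data to build a partition with $C_\varepsilon d$ cells, by sampling curves in the manner of Clarkson and Shor (1989). Let $W$ be a finite set of polynomials of degree less than $d$ realizing every trace of $\mathcal V_d$ on $\mathcal X$. Let $\hat Q$ be the empirical measure of $C_\varepsilon d$ reference points, and put $t=\lceil1600/\varepsilon\rceil$.

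For $w,w_1,\dots,w_t\in W$, define
$$\ell(z,y)=\#\{i:w_i(z)<y\},\quad j^-(z)=\#\{i:w_i(z)<w(z)\},\quad j^+(z)=\#\{i:w_i(z)\le w(z)\}.$$
If $\ell>j^-$, then $y>w(z)$. If $\ell<j^+$, then $y\le w(z)$. Let $\Gamma$ be the remaining set, on which $j^-=\ell=j^+$.

At a point of $\Gamma$, consider the $t+1$ values $w(z),w_1(z),\dots,w_t(z)$. The value $w(z)$ is either strictly the largest of those below $y$, or strictly the smallest of the others. If the $t+1$ polynomials are drawn independently from a common law, this has probability at most $2/(t+1)$. By the minimax theorem, we can therefore draw $(w_1,\dots,w_t)$ from a law depending on $\hat Q$ so that $\mathbb E\,\hat Q(\Gamma)\le2/(t+1)$ for every $w\in W$.

Next, let $J=\lceil8td/\varepsilon\rceil$. Cut the $z$-axis at empirical quantiles into at most $J$ points and $J+1$ open intervals, with each open interval having $\hat Q$-mass at most $1/J$. Label $(z,y)$ by its piece of the axis and by $\ell(z,y)$. This gives at most $(2J+1)(t+1)\le C_\varepsilon d$ cells.

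Suppose that $A=\{y>w(z)\}$, with $w\in W$, has $|P(A)-Q(A)|\ge\varepsilon$. Let $E$ be the union of $\Gamma$ and the strips over those open intervals that contain a root of some nonzero $w-w_i$. There are at most $td$ such strips. Over every other piece of the axis, $j^-$ and $j^+$ are constant. So $E$, $A\setminus E$ and $A\cup E$ are unions of cells. By Markov's inequality, $\hat Q(E)\le\varepsilon/8+\varepsilon/8$ with probability at least $0.99$.

The set $E$ is a fixed Boolean combination of $3t$ sets from classes of VC dimension at most $d$, and one union of at most $td$ strips. By Sauer's lemma, all such sets form a class of VC dimension at most $C_\varepsilon d$. The VC inequality then gives $Q(E)\le\varepsilon/2$ with probability at least $0.98$.

Finally,
$$P(A)-Q(A)\le(P-Q)(A\cup E)+Q(E),\qquad Q(A)-P(A)\le(Q-P)(A\setminus E)+Q(E).$$
Some union of cells thus has discrepancy at least $\varepsilon/2$. Apply the amplified test of Lemma 2.2 to the cell labels of fresh data, with $\kappa$ equal to the number of cells.

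**Lower bound.** Let $z$ be uniform on $\{1,\dots,100d^2\}$. There are finitely many assignments of values in $\{0,1\}$ to at most $d$ of these abscissas, and each has a rational interpolating polynomial of degree less than $d$. Let $h\ge1$ be a common denominator of all their coefficients.

Draw $w$ with $d$ independent coefficients, each uniform on $\{1,\dots,B\}$. Let $Q$ be the law of $(z,w(z))$. Under the null take $P=Q$, and under the alternative let $P$ be the law of $(z,w(z)+h)$. The set $\{y>w(z)\}$ gives separation $1$. Take $\mathcal X$ to be the finite union of all these supports.

If $n+m\le d$, the sampled abscissas are distinct except with probability at most $0.005$. Given distinct abscissas, the alternative data for $w$ equal the null data for $w+u$. Here $u$ has integer coefficients, equals $h$ at the abscissas of the first sample, and vanishes at those of the second.

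The polynomial $u$ ranges over a finite set independent of $B$. For large $B$, the laws of $w$ and $w+u$ are therefore within $0.005$ in total variation for every such $u$. The two laws of the data are then within $0.01$, so $(n,m)$ is hopeless. ∎
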